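# A SHORT PROOF OF THE STABILITY THEOREM FOR SINGULAR SUBSPACE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A singular subspace network learns left and right singular subspaces of a cross-correlation matrix by a coupled Hebbian rule. Elfadel's theorem concerns the averaged learning equations, restricted to weight matrices with orthonormal columns. It states that this flow has a Lyapunov-like function, that its equilibria span corresponding singular subspaces, and that an equilibrium can be stable only if these subspaces are principal. In this paper, we give a short proof with no assumption on the rank or on the multiplicities of the singular values. The singular vectors of one $p\times p$ matrix identify the equilibria, and those of a scalar shift of the same matrix give an explicit unstable direction. We also show that every principal pair of subspaces is spanned by a stable equilibrium, although other bases of the same pair may be unstable.

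## 1. INTRODUCTION

Let $C\in\mathbb R^{m\times n}$ be the cross-correlation matrix of two zero-mean random vectors, and let $1\le p\le n\le m$. The matrix $C$ is arbitrary throughout. A singular value decomposition (SVD) of $C$ consists of $n$ triples $(u_i,v_i,s_i)$ such that

$$Cv_i=s_iu_i,\qquad C^Tu_i=s_iv_i,\qquad s_1\ge\dots\ge s_n\ge0,$$

where the $u_i$ are orthonormal and so are the $v_i$. We call two subspaces a *singular pair* if, for some SVD and some set $J$ of $p$ indices, they are spanned by $\{u_j\}_{j\in J}$ and $\{v_j\}_{j\in J}$. The pair is *principal* if the SVD can be chosen so that $J=\{1,\dots,p\}$.

Diamantaras and Kung [1] studied a cross-coupled Hebbian rule for learning singular vectors from samples. Elfadel [2] considered a version with $p$ neurons, modeled on Oja's subspace rule [3]. His theorem consists of Propositions 1–3 below, numbered as in [2]. Propositions 1 and 3 are brief computations, which we only rearrange. The substance lies in Proposition 2, on equilibria and their stability, whose proof is outlined in [2]. There the equilibria are found from commutation relations for two projections and a lemma of [3]. For stability, a perturbation argument or an appeal to the Lyapunov-like function is suggested, but neither is carried out.

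The closest complete analyses known to us concern Oja's flow. Yan, Helmke and Moore [4] and Tsuzuki and Ohki [5] solve a matrix Riccati equation and deduce convergence under a spectral gap. As recalled in [5, Example 10], a related singular subspace algorithm of Weingessel and Hornik is Oja's flow for the symmetric matrix

$$K=\begin{bmatrix}0&C\\ C^T&0\end{bmatrix}.$$

Elfadel's flow, however, agrees with that one only where the $p\times p$ cross-correlation matrix $Z$ of the network outputs is symmetric (Section 3.6). This reduction therefore misses equilibria when $p>1$.

Our proof of Proposition 2 treats all equilibria at once. It needs no commutation lemma, Riccati equation or spectral gap, and it computes only one eigenvector of the Jacobian. Its tools are the SVD, the intermediate value theorem, and Lyapunov's linearization criterion [6, Theorem 4.7]: *an equilibrium of a smooth vector field is unstable if the Jacobian there has an eigenvalue with positive real part.*

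Perturbing toward an omitted eigenvector is a standard idea in principal component learning; see Baldi and Hornik [7]. Locating a real growth rate by continuity is also a familiar device, notably for damped mechanical systems. Our contribution is the observation that the required eigenvector equation is exactly the singular vector equation of $Z+\mu I$.

The proof of the theorem occupies Sections 3.1–3.4. It does not depend on Section 3.5, which adds a converse, or on Sections 2 and 3.6, which recover the remaining formulas of [2].

## 2. THE SINGLE NEURON

For $p=1$, the left and right weights obey

$$\dot l=Cr-l\,(l^TCr),\qquad \dot r=C^Tl-r\,(l^TCr).$$

Stacking $l$ and $r$ into one vector $w$ gives $\dot w=Kw-\frac12(w^TKw)w$. Up to scale this is Oja's equation, whose known solution [4, 8] becomes

$$w(t)=\frac{e^{tK}w_0}{\nu(t)},\qquad \nu(t)^2=1+\tfrac12\left(\|e^{tK}w_0\|^2-\|w_0\|^2\right).\tag{1}$$

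Indeed, differentiating the second formula gives $\dot\nu/\nu=\frac12w^TKw$, and differentiating the first then gives the equation. The even and odd powers in $e^{tK}$ produce the two series in [2].

Formula (1) is valid as long as $\nu^2$ stays positive. This holds for all time if $\|w_0\|^2\le2$, and in particular for unit initial weights. Some restriction is needed: for $C=1$ and $l_0=-r_0=2$, we have $\nu^2=4e^{-2t}-3$, and the solution escapes in finite time.

## 3. DYNAMICS OF THE SUBSPACE NETWORK

### 3.1. Network Equations

The weights of $p$ neurons form matrices $L\in\mathbb R^{m\times p}$ and $R\in\mathbb R^{n\times p}$. With $Z\triangleq L^TCR$, the equations of [2] read

$$\begin{aligned}\dot L&=X\triangleq CR-LZ=(I-LL^T)CR,\\ \dot R&=Y\triangleq C^TL-RZ^T=(I-RR^T)C^TL.\end{aligned}\tag{2}$$

We write $(a_i,b_i,\sigma_i)$, $1\le i\le p$, for an SVD of $Z$, so that

$$Zb_i=\sigma_ia_i,\qquad Z^Ta_i=\sigma_ib_i,\qquad \sigma_1\ge\dots\ge\sigma_p\ge0.$$

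The column space of a matrix $A$ is denoted by $\operatorname{ran}A$.

### 3.2. The Invariant Manifold

Define the product of Stiefel manifolds

$$\mathcal S\triangleq\{(L,R):L^TL=R^TR=I_p\}.$$

**Proposition 1** *A solution of (2) that starts in $\mathcal S$ exists and remains in $\mathcal S$ for all time.*

**Proof:** On $\mathcal S$ we have

$$L^TX=Z-Z=0,\qquad R^TY=Z^T-Z^T=0.\tag{3}$$

Thus the vector field is tangent to the compact manifold $\mathcal S$. ∎

Stability will always mean Lyapunov stability for the flow on $\mathcal S$. A point that is unstable in this sense is also unstable for the unrestricted flow.

### 3.3. Equilibria and Their Stability

**Proposition 2** *A point $(L,R)\in\mathcal S$ is an equilibrium of (2) if and only if $\operatorname{ran}L$ and $\operatorname{ran}R$ form a singular pair, that is, $LL^T$ and $RR^T$ are the orthogonal projections on such a pair. If the pair is not principal, the equilibrium is unstable.*

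**Proof:** *Equilibria.* For a singular pair, $C$ maps $\operatorname{ran}R$ into $\operatorname{ran}L$ and $C^T$ maps $\operatorname{ran}L$ into $\operatorname{ran}R$, so $X=Y=0$. Conversely, at an equilibrium,

$$CR=LZ,\qquad C^TL=RZ^T.$$

Hence the $(La_i,Rb_i,\sigma_i)$ are $p$ orthonormal singular triples of $C$. The transposed equations show that $C$ maps $(\operatorname{ran}R)^\perp$ into $(\operatorname{ran}L)^\perp$, and that $C^T$ maps $(\operatorname{ran}L)^\perp$ into $(\operatorname{ran}R)^\perp$. An SVD of this restriction of $C$ supplies $n-p$ further triples. After sorting, the $n$ triples form an SVD of $C$, so the pair is singular.

*Instability.* If the pair is not principal, one of the further triples $(u,v,s)$ has $s>\sigma_p$. The smallest singular value of $Z+\mu I$ is continuous in $\mu$, is less than $s$ at $\mu=0$, and tends to infinity with $\mu$. It therefore equals $s$ for some $\mu>0$. Let $a$ and $b$ be corresponding unit singular vectors:

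$$(Z+\mu I)b=sa,\qquad (Z+\mu I)^Ta=sb.\tag{4}$$

Consider the direction

$$(\delta L,\delta R)=(ua^T,\;vb^T).$$

Because $L^Tu=0$ and $R^Tv=0$, this direction is tangent to $\mathcal S$, and the first variation of $Z$ along it vanishes:

$$\delta Z=au^TCR+L^TCvb^T=s\,av^TR+s\,L^Tub^T=0.$$

By (2) and (4), the first variation of the vector field is then

$$\begin{aligned}\delta X&=Cvb^T-ua^TZ=u\,(sb-Z^Ta)^T=\mu\,ua^T,\\ \delta Y&=C^Tua^T-vb^TZ^T=v\,(sa-Zb)^T=\mu\,vb^T.\end{aligned}$$

So the Jacobian on $\mathcal S$ has the eigenvalue $\mu>0$, and the equilibrium is unstable. ∎

Letting $J$ vary in a fixed SVD also gives the lower bound $\binom np$ on the number of equilibria noted in [2].

### 3.4. The Lyapunov-like Function

**Proposition 3** *The function $\mathcal V(L,R)=-\operatorname{tr}(L^TCR)$ decreases strictly along every nonconstant trajectory of (2) in $\mathcal S$.*

**Proof:** Substitute $CR=X+LZ$ and $C^TL=Y+RZ^T$ in the derivative of $Z$, and use (3):

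$$\dot Z=X^TCR+L^TCY=X^TX+Y^TY.\tag{5}$$

Thus $\dot{\mathcal V}=-E$, where $E\triangleq\|X\|_F^2+\|Y\|_F^2$ vanishes only at equilibria. ∎

This completes the proof of Elfadel's theorem.

### 3.5. A Converse

Proposition 2 gives a necessary condition for stability, and that condition is not sufficient. Take $C=\operatorname{diag}(2,1)$, $p=1$, and $(L,R)=(e_1,-e_1)$. The pair is principal, but $Z=-2$. The computation in Section 3.3, with $u=v=e_2$ and $s=a=b=1$, gives the eigenvalue $\mu=3$. Stability therefore depends on the bases as well as on the subspaces. The following supplement gives a valid converse.

**Proposition 4** *Let $(L_*,R_*)\in\mathcal S$ span a principal pair, and put $Z_*=L_*^TCR_*$. This equilibrium is stable if $Z_*+Z_*^T$ is positive definite, or if $Z_*$ is symmetric and positive semidefinite. Consequently, a pair of $p$-dimensional subspaces is spanned by some stable equilibrium if and only if it is principal.*

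**Proof:** We may assume $C\ne0$. On $\mathcal S$, put

$$G\triangleq\sum_{i=1}^ps_i^2-\|Z\|_F^2=\sum_{i=1}^p(s_i^2-\sigma_i^2).$$

The minimax formula for singular values gives $\sigma_i\le s_i$, and equality holds at $(L_*,R_*)$. So $G\ge0$, and $G$ vanishes at that point. We claim that on a neighborhood of it, for some $c_1,c_2>0$,

$$G\le c_1E,\qquad \dot G\le-c_2E.\tag{6}$$

For the first inequality we use Temple's argument [9]. Choose $\gamma>0$ so that $K$ has no eigenvalue in any of the intervals $(s_i-2\gamma,s_i)$. The vectors

$$w_i=\begin{bmatrix}La_i\\Rb_i\end{bmatrix},\qquad f_i=\begin{bmatrix}Xb_i\\Ya_i\end{bmatrix}$$

satisfy $Kw_i=\sigma_iw_i+f_i$, $w_i^Tf_i=0$ and $\|w_i\|^2=2$. With $d_i=s_i-\sigma_i$, the choice of $\gamma$ gives

$$0\le w_i^T(K-s_iI)\big(K-(s_i-2\gamma)I\big)w_i=\|f_i\|^2-2d_i(2\gamma-d_i).$$

Near the equilibrium $d_i\le\gamma$, so $2\gamma d_i\le\|f_i\|^2$. Since $\sum_i\|f_i\|^2=E$, we obtain $G\le2s_1\sum_id_i\le s_1E/\gamma$.

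For the second inequality, (5) gives $\dot G=-2\sum x^TZx$, where $x^T$ runs over the rows of $X$ and $Y$. It suffices to show that $x^TZx\ge c\|x\|^2$ for these rows, with a fixed $c>0$, near the equilibrium. If $Z_*+Z_*^T$ is positive definite, this follows by continuity.

Otherwise $Z_*$ is symmetric, positive semidefinite and singular. Then $s_p=0$, so $C=L_*Z_*R_*^T$. By (2), each $x$ has the form $Ty$, where $y\in\operatorname{ran}Z_*$ and $T$ is $R^TR_*$ or $L^TL_*$. Near the equilibrium $T^TZT$ is close to $Z_*$, which is positive definite on its range. Hence $x^TZx\ge c\|y\|^2\ge c\|x\|^2$, and (6) is proved.

We finish with Łojasiewicz's length argument, as used for gradient systems in [10]. Along a nonconstant trajectory in the neighborhood, $G$ is nonnegative and strictly decreasing, hence positive. By (6),

$$-\frac{d}{dt}\sqrt G\ \ge\ \frac{c_2}{2\sqrt{c_1}}\sqrt E.$$

Since $\sqrt E$ is the speed, the trajectory travels a distance of at most $2\sqrt{c_1G(0)}/c_2$ while it remains in the neighborhood. This bound tends to zero as the initial point approaches $(L_*,R_*)$. A trajectory starting close enough therefore never leaves a prescribed ball about that point, which proves stability.

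Finally, every principal pair has bases for which $Z_*=\operatorname{diag}(s_1,\dots,s_p)$. Together with Proposition 2, this gives the last assertion. ∎

Note that a stable equilibrium need not be a local minimum of $\mathcal V$. Take $C=\operatorname{diag}(1,1,0)$, $L_*=[e_1,e_2]$ and $R_*=L_*O_\theta$, where $O_\theta$ is the rotation through $\theta\in(0,\pi/2)$. This point is stable by Proposition 4, yet $\mathcal V=-2\cos\theta$ is lowered by decreasing $\theta$. Thus finding nearby points with smaller $\mathcal V$ would not by itself prove the instability in Proposition 2.

### 3.6. The Riccati Equation

For arbitrary $(L,R)$, not necessarily in $\mathcal S$, the derivative

$$\dot Z=R^TC^TCR+L^TCC^TL-Z^TZ-ZZ^T$$

is symmetric, as observed in [2]. Hence $Z-Z^T$ is conserved. Suppose that it is initially zero, and stack $L$ above $R$ to form $W$. Then $W^TKW=2Z$, and (2) becomes

$$\dot W=KW-\tfrac12WW^TKW.\tag{7}$$

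This is Oja's flow for $W/\sqrt2$. By the product rule, $M=WW^T$ satisfies the Riccati equation of [2],

$$\dot M=KM+MK-MKM.$$

On $\mathcal S$, the vector fields (2) and (7) agree only where $Z=Z^T$. By the conservation law, a trajectory that starts outside this set never approaches it.

## 4. CONCLUSION

We have proved Elfadel's theorem for an arbitrary cross-correlation matrix, on the manifold of weights with orthonormal columns. Each step rests on the output cross-correlation matrix $Z$. Its derivative gives the Lyapunov-like function, its SVD identifies the equilibria, and a pair of singular vectors of $Z+\mu I$ gives a growing mode at every nonprincipal equilibrium. A separate estimate shows that the principal pairs are exactly those spanned by some stable equilibrium, even when singular values are repeated or zero.
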